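# The Scaling Law of Pretraining-Finetuning in Model Size for Linear Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

In pretraining-finetuning, $M$ source samples reach the target task only through a pretrained model. We determine what this costs in linear regression under covariate shift, for every model size. The cost is the worst-case ratio of the finetuned risk to the minimax risk of joint training (plus $1/M$), minimized over all algorithms whose model has $B$ bits. Up to logarithmic factors, it equals $M/B^2$ until $B=M^{1/4}$, and then $(M/B)^{2/3}$ until $B=M^{1/2}$. It stays at $M^{1/3}$ until $B=M^{2/3}$, and then falls as $M/B$ until it reaches one at $B=M$. The law is dimension-free, covers non-commuting covariance matrices, and is attained in polynomial time. In particular, a constant number of parameters per source sample can replace the source data for every target, and a constant number of bits per sample is necessary.

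## 1 Introduction

In *transfer learning*, whoever finetunes a model usually has no access to the data on which it was pretrained. The model has to stand in for those data, and it is built before the target task is known. Experiments indicate that larger models transfer more of their data (Hernandez et al., 2021), and that access to the data during finetuning still helps (Kotha and Liang, 2026). We ask how much a model of a given size must lose. We work under *covariate shift*, where the two domains have different input distributions and a common regression function.

Existing theory mostly takes one of two views. Minimax analyses give the estimator all of the data (Lei et al., 2021; Pathak et al., 2024; Liu et al., 2025). Algorithmic analyses fix what is handed from one stage to the next. Our starting point is Wu et al. (2022), who analyze stochastic gradient descent (SGD) in both stages, with one weight vector handed over. Their sharp bounds show that the two stages together can be polynomially better than either alone. These bounds concern one algorithm, so they leave open which limitations are inherent to the two-stage framework.

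Here we optimize over all pretraining and finetuning algorithms. Let $\mathrm{Price}(M,B)$ be the smallest factor by which a $B$-bit model, pretrained on $M$ samples, can be guaranteed to compete with joint training on every instance. We prove that, up to logarithmic factors, it equals

$$
\Psi(M,B):=\begin{cases}
M/B^2, & 1\le B\le M^{1/4},\\
(M/B)^{2/3}, & M^{1/4}\le B\le M^{1/2},\\
M^{1/3}, & M^{1/2}\le B\le M^{2/3},\\
M/B, & M^{2/3}\le B\le M,\\
1, & B\ge M.
\end{cases}\tag{1}
$$

This law and its proof have three main consequences.

- **Model size must grow linearly with the data, and this suffices.** In any dimension, $O(M)$ parameters match joint training on every target, up to one logarithm. The data themselves consist of $M(d+1)$ numbers in dimension $d$.
- **The benefit of size stalls and then resumes.** Growing the model from $M^{1/2}$ to $M^{2/3}$ bits gains only logarithmic factors in the worst case, whatever the algorithm. Below this plateau, our optimal model stores an estimate of the true parameter. Above it, the model also stores samples of its own uncertainty.
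- **One checkpoint sits on the plateau.** The SGD pretraining of Wu et al. (2022), with stepsize of order $M^{-1/3}$, can be finetuned to within a factor $\widetilde O(M^{1/3})$ of joint training. No other way of training one weight vector improves this exponent.

**Notation.** Constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$, $\eqsim$ and $O(\cdot)$, depend only on the constant $\alpha$ of Assumption 1. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_A^2=v^\top Av$. The $i$-th largest eigenvalue of $A$ is $\lambda_i(A)$, taken to be zero beyond the dimension. The pseudoinverse is $A^+$, and $P_V$ is the orthogonal projection onto $V$. Mutual information $I(\cdot\,;\cdot)$ is in nats. Throughout, $M\ge3$.

### 1.1 Additional Related Work

**Learning under Covariate Shift.** The closest work is Li et al. (2025). They prove a memory-statistics tradeoff for continual learning with a quadratic regularizer, with sharp bounds for one-hot covariates. They count stored $d$-dimensional vectors, assume commuting covariances, and prove lower bounds for that family of algorithms. We count bits, allow arbitrary covariances, and prove lower bounds for all algorithms.

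Shabanzadeh et al. (2026) show that one target-independent ridge estimator is a rate-optimal starting point in a power-law transfer model. Fukuchi et al. (2026) and Njaradi et al. (2026) study how the size of particular pretrained representations affects downstream error. To our knowledge, no law such as (1) has been established.

**Learning with Few Bits.** Bit constraints are well studied for estimation under a fixed loss (Braverman et al., 2016; Zhu and Lafferty, 2018). In our problem the loss is revealed only after compression. Brown et al. (2021) and Chen et al. (2022) prove that large memory is needed for certain classification and continual learning problems. Our first two lower bounds build on ideas from the index problem (Kremer et al., 1999) and distributed correlation estimation (Hadar et al., 2019).

**Representing Uncertainty.** Posterior samples and randomized ensembles are familiar ways to carry uncertainty (Osband et al., 2018), also for transfer (Shwartz-Ziv et al., 2022). Finding a dominant subspace from Gaussian samples is standard (Halko et al., 2011). Our new ingredients are a hierarchy of such samples whose total size is $O(M)$, and a lower bound along a chain of nested subspaces that matches it.

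## 2 Problem Setup

**Transfer Learning.** There are $M$ source samples and $N\ge0$ target samples $(x,y)\in\mathbb R^d\times\mathbb R$, all independent. The source and target covariance matrices are $G:=\mathbb E_{\rm source}[xx^\top]$ and $H:=\mathbb E_{\rm target}[xx^\top]$. They may be singular and need not commute. We write $\mu_i:=\lambda_i(G)$.

**Excess Risk.** The excess risk of $w$ is $\|w-w^*\|_H^2$, where $w^*$ is the true parameter.

**Definition 1 (Joint training).** For given covariate distributions, let

$$R^*=R^*(M,N):=\inf_{\hat w}\sup_{\|w^*\|\le1}\mathbb E\|\hat w-w^*\|_H^2 .$$

The infimum is over estimators that see all $M+N$ samples and know both covariate distributions.

**Pretraining-Finetuning.** We restrict only the number of bits passed between the stages.

**Definition 2 (Scheme).** A *$B$-bit scheme* has a random seed $\omega$, independent of the data, and two maps. Pretraining maps $\omega$ and the source data to a *model* in $\{0,1\}^B$. Finetuning maps $\omega$, the model, $H$ and the target data to an estimate $\hat w$.

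The seed plays the role of a frozen random initialization, and it is not counted in $B$. Knowledge of $H$ at finetuning time corresponds to plentiful unlabeled target data, as in Lei et al. (2021) and Liu et al. (2025). Theorem 3.2(c) treats unknown $H$.

**Assumptions.** The first assumption is equivalent to Assumption 1A of Wu et al. (2022). Gaussian covariates satisfy it with $\alpha=3$.

**Assumption 1 (Fourth moment).** For a fixed $\alpha\ge3$, both domains satisfy $\mathbb E\langle u,x\rangle^4\le\alpha(\mathbb E\langle u,x\rangle^2)^2$ for all $u$.

**Assumption 2 (Noise and scale).** In both domains $y=\langle w^*,x\rangle+\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$ is independent of $x$. Also $\|w^*\|\le1$, $\operatorname{tr}G\le1$ and $\operatorname{tr}H\le1$.

An *instance* consists of two covariate distributions and a parameter $w^*$ satisfying these assumptions, together with a sample size $N$.

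**Definition 3 (Price).** The *ratio* of a scheme on an instance is $\mathbb E\|\hat w-w^*\|_H^2/(R^*+1/M)$, and

$$\mathrm{Price}(M,B):=\sup_d\ \inf_{B\text{-bit schemes}}\ \sup_{\text{instances}}\ \text{ratio}.$$

The term $1/M$ is the order of the risk of estimating a single scalar from the source data.

**Additional Notation.** With the convention $k/0=\infty$, define

$$\theta_k:=\lambda_k\big(H^{1/2}(I+MG/k)^{-1}H^{1/2}\big),\qquad \rho=\rho(M,N):=\max_{k\ge1}\min\{\theta_k,\ k/N\}.$$

Lemma B.2 shows that $\rho\le28R^*$. Upper bounds in terms of $\rho$ therefore also hold in terms of $R^*$.

## 3 Main Results

**The Scaling Law.** Our main result determines the price at every model size.

**Theorem 3.1 (scaling law).** *For all integers $M\ge3$ and $B\ge1$,*

$$\frac{\Psi(M,B)}{\log^3M}\ \lesssim\ \mathrm{Price}(M,B)\ \lesssim\ \Psi(M,B)\log^3M .$$

**Upper Bounds.** Two schemes cover the whole curve. In both, a *parameter* is a number stored with $O(\log M)$ bits. Define the *effective size* of the source data by

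$$B_{\rm eff}:=\min_{q\ge1}\Big\{q^2+M\sum_{i>q}\mu_i\Big\}\le M+1 .$$

**Theorem 3.2 (upper bounds).** *There are polynomial-time schemes, not depending on $G$, with the following guarantees on every instance.*

*(a) For each integer $1\le m\le\sqrt M$, a scheme with $3m+1$ parameters satisfies*

$$\mathbb E\|\hat w-w^*\|_H^2\lesssim\big((M/m)^{2/3}+M/m^2\big)\,\rho\log M+1/M .$$

*(b) Given a budget of at least $CB_{\rm eff}$ parameters, a scheme satisfies*

$$\mathbb E\|\hat w-w^*\|_H^2\lesssim\rho\log M+1/M .$$

*(c) If the target covariates are centered Gaussian and $N\ge1$, the model in (b) can be finetuned without knowing $H$. The bound then holds with $\rho+1/N$ in place of $\rho$.*

The model in (b) has a level for each $k=1,2,4,\dots$. Level $k$ holds one estimate of $w^*$ and $16k$ Gaussian *probes*, which describe the uncertainty of that estimate. Each of these vectors takes only $O(M/k)$ parameters, whatever the dimension. Finetuning starts at the largest $k$. At each level it uses the probes to settle about half of the remaining target directions, and passes the most uncertain ones down. The expensive probes are thus needed only in small subspaces, where few of them suffice.

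**Lower Bounds.** Three different obstructions produce the curve.

**Theorem 3.3 (lower bounds).** *For each of the following quantities there is a dimension in which every $B$-bit scheme has at least that ratio on some Gaussian instance:*

*(a) $cM/B^2$;*

*(b) $c\max\{1,(M/B)^{2/3}\}$;*

*(c) $c(M/B)/\log^3(M/B)$, provided $M^{2/3}\le B\le M/2$.*

*In (c), one may prescribe any $N$ with $(M/B)^2\le N\le M$, and add $1/N$ to the denominator of the ratio.*

In (a), the model cannot hold all the coordinates that the source determines well. In (b), a strong source direction masks a weak one in the target, and separating them is expensive. In (c), the source labels are pure noise. The difficulty there is to tell the finetuner which target direction the source did not cover.

**Implication for the Value of a Bit.** Apply Theorem 3.2(b) to $M'\eqsim\min\{M,B/\log M\}$ source samples. Up to logarithmic factors, a $B$-bit model is then worth at least $\min\{B,M\}$ source samples on every instance. By Theorem 3.3(c), the resulting loss of $M/B$ is unavoidable for $M^{2/3}\le B\le M$. For polynomially smaller models, Theorem 3.2(a) gives a better guarantee than $M/B$.

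## 4 Discussions

**The Power and Limitation of One Checkpoint.** The usual pretrained linear model is one vector in $\mathbb R^d$. Its price is the height of the plateau.

**Theorem 4.1 (one checkpoint vs. joint training).**

*(a) Let $M>100$. Pretrain by the SGD of Wu et al. (2022), which halves the stepsize every $M/\log M$ steps, with initial stepsize $1/(5\alpha\lceil M^{1/3}\rceil)$. Its last iterate, finetuned as in Theorem 3.2(a), has ratio $O(M^{1/3}\log M)$ on every instance.*

*(b) For every integer $b\ge1$ there is a dimension $d$ in which every $bd$-bit scheme has ratio at least $cM^{1/3}/(b^{2/3}\log^3M)$ on some Gaussian instance.*

So a better optimizer cannot improve the worst-case exponent. That requires a model with polynomially more bits than $w^*$ has coordinates.

**Size for Prediction vs. Size for Finetuning.** Fast spectral decay reduces the required size. That size remains far larger than what the source task needs.

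**Example 4.2 (power-law source).** *Let the nonzero eigenvalues of $G$ be $\mu_i\eqsim i^{-a}$ for $i\le q$, where $a>1$ and $q\ge M$. Constants here may depend on $a$.*

- ***Source task:*** *if $H=G$ and $N=0$, then $O(M^{1/(a+1)})$ parameters attain the minimax rate $M^{-a/(a+1)}$.*
- ***All targets, sufficiency:*** *$O(M^{2/(a+1)})$ parameters give ratio $O(\log M)$.*
- ***All targets, necessity:*** *let $\kappa\in[2,M^{1/(2a+1)}]$ be a power of two. In dimension $3q$, a scheme with at most $c(M/\kappa^a)^{2/(a+1)}/\log\kappa$ bits has ratio at least $c\kappa$ on some instance with this source spectrum.*

Up to logarithms, optimal finetuning thus needs the square of a model size that is already optimal on the source.

## 5 Concluding Remarks

We determined, up to logarithmic factors, how much pretraining-finetuning loses against joint training at each model size. The law is a worst-case envelope, and the hard instances depend on $M$ and $B$. Several questions remain open.

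**Logarithmic Factors.** A constant ratio requires $\Omega(M)$ bits. We do not know whether $O(M)$ bits achieve it.

**Gradient Methods.** Our schemes use eigendecompositions. It would be interesting to attain the whole curve by SGD on a wide network.

**Unlabeled Data.** We removed the knowledge of $H$ only for the large-model scheme. The curve for small models with few unlabeled target samples is unknown.

## A A Comparison of the Five Regimes

| Model size $B$ | Price, up to logarithms | What our model stores | Lower bound |
|---|---|---|---|
| $1$ to $M^{1/4}$ | $M/B^2$ | one sketched estimate | Theorem 3.3(a) |
| $M^{1/4}$ to $M^{1/2}$ | $(M/B)^{2/3}$ | one sketched estimate | Theorem 3.3(b) |
| $M^{1/2}$ to $M^{2/3}$ | $M^{1/3}$ | one sketched estimate | Theorem 3.3(c) and monotonicity |
| $M^{2/3}$ to $M$ | $M/B$ | estimates and probes from a subsample | Theorem 3.3(c) |
| above $M$ | $1$ | estimates and probes | immediate |

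## B Preliminaries

**Lemma B.1 (Moment estimator).** *Take $n$ samples from a domain with covariance $\Sigma$. Then $(\Sigma^+)^{1/2}\frac1n\sum_tx_ty_t$ has mean $\Sigma^{1/2}w^*$ and covariance at most $\frac{1+\alpha}nI$.*

*Proof.* The mean is immediate. For a unit vector $u$, Cauchy–Schwarz and Assumption 1 give $\mathbb E[\langle u,(\Sigma^+)^{1/2}x\rangle^2y^2]\le1+\alpha\|w^*\|_\Sigma^2\le1+\alpha$. ∎

**Lemma B.2 (Joint training).** *We have $R^*\ge\rho/28$. Also, $\rho(M',N)\le(M/M')\rho(M,N)$ for $M'\le M$.*

*Proof.* Fix $k$ with $t:=\min\{\theta_k,k/N\}>0$. By the min-max principle, some $k$-dimensional subspace satisfies

$$\|w\|_H^2\ge\theta_k\big(\|w\|^2+M\|w\|_G^2/k\big).$$

Choose an $H$-orthogonal basis $b_1,\dots,b_k$ of it with $\|b_i\|_H^2=t/(4k)$. All vectors $\sum_i\pm b_i$ lie in the unit ball. Two of them that differ in sign $i$ have data distributions with Kullback–Leibler (KL) divergence

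$$2\big(M\|b_i\|_G^2+N\|b_i\|_H^2\big)\le2(1/4+1/4)=1.$$

Under uniform signs, Pinsker's inequality shows that each sign is estimated wrongly with probability at least $(1-2^{-1/2})/2\ge1/7$. Each wrong sign costs at least $t/(4k)$, so $R^*\ge t/28$. The second claim follows from $I+M'G/k\succeq(M'/M)(I+MG/k)$. ∎

Let $X$ be the source design matrix and $y$ the vector of source labels. Put $S:=X^\top X$ and $s_i:=\lambda_i(S)$.

**Lemma B.3 (Regular designs).** *Fix $q\ge1$. With probability $1-O(1/M)$,*

$$I+S\succeq cMG,\qquad \operatorname{tr}S\le2M,\qquad \sum_{i>q}s_i\le2M\sum_{i>q}\mu_i .$$

*Proof.* For a projection $P$, Assumption 1 gives $\mathbb E\|Px\|^4\le\alpha(\mathbb E\|Px\|^2)^2$. By Chebyshev's inequality, $\operatorname{tr}(PS)\le2M\operatorname{tr}(PG)$ with probability at least $1-\alpha/M$. Taking $P=I$ gives the second claim. For the third, let $P$ remove the top $q$ eigenvectors of $G$, so that $\sum_{i>q}s_i\le\operatorname{tr}(PS)$.

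For the first claim we use the small-ball method (Mendelson, 2015). Let $\psi(t)=\min\{|t|,1\}$ and $\mathcal U=\{u:\|u\|_G=1,\ \|u\|\le\sqrt M/(32\alpha)\}$. The Paley–Zygmund inequality gives $\mathbb E\psi(\langle u,x\rangle)\ge1/(4\alpha)$ on $\mathcal U$. Symmetrization, contraction and $\operatorname{tr}G\le1$ give

$$\mathbb E\sup_{u\in\mathcal U}\Big[\mathbb E\psi(\langle u,x\rangle)-\frac1M\sum_t\psi(\langle u,x_t\rangle)\Big]\le\frac1{16\alpha}.$$

By bounded differences, the supremum is at most $1/(8\alpha)$ with probability at least $1-e^{-cM}$. Then $\|Xu\|^2\ge M/(8\alpha)^2$ on $\mathcal U$. Every other $u$ with $\|u\|_G=1$ has $\|u\|^2\ge M/(32\alpha)^2$. ∎

Call $X$ *regular* if these inequalities hold for the $q$ attaining $B_{\rm eff}$.

**Conventions for the upper bounds.** Pad the covariates with zeros so that $d\ge6M$. Put $T:=H^{1/2}$ and $f:=Tw^*$. Let $z$ be the estimator of Lemma B.1 on the target data, so that $\mathbb Ez=f$. It is never used when $N=0$.

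Finetuning builds an estimate $\hat f$ of $f$ and outputs $\hat w\in\arg\min_{\|w\|\le1}\|Tw-\hat f\|$. Since $T\hat w$ is the projection of $\hat f$ onto a convex set containing $f$,

$$\|\hat w-w^*\|_H^2\le\min\{4,\|\hat f-f\|^2\}.$$

Hence any event of probability $O(1/M)$ contributes only $O(1/M)$ to the risk.

Every stored vector has the form $\Omega a$. Here $\Omega$ is a fresh $d\times p$ standard Gaussian matrix from the seed, $p=O(M)$, and the entries of $a$ are the parameters. They are rounded to multiples of $1/(pM)$. The rounded vector $\tilde a$ satisfies $\|T\Omega(a-\tilde a)\|\le\|T\Omega\|_F/(M\sqrt p)$, so

$$\mathbb E\|T\Omega(a-\tilde a)\|^4\le3\|T\|_F^4/M^4\le3/M^4.\tag{2}$$

Pretraining aborts if $\operatorname{tr}S>2M$, if some $\|a\|>M$, or if the budget is exceeded. Finetuning then outputs zero. Otherwise each parameter takes $O(\log M)$ bits. We will check that aborts have probability $O(1/M)$. It therefore suffices to analyze the schemes without aborts, conditionally on a regular $X$. All expectations in the upper bounds are conditional on such an $X$.

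Let $C_k$ have the eigenvectors of $S$ and eigenvalues $\min\{1,k/s_i\}$. Define

$$\hat\theta_k:=\lambda_k(TC_kT^\top),\qquad\hat\rho:=\max_k\min\{\hat\theta_k,k/N\}.$$

We have $C_k\preceq2(I+S/k)^{-1}$ and $I+S/k\succeq\frac12(I+(I+S)/k)$. Regularity therefore gives

$$C_k\preceq C\,(I+MG/k)^{-1},\qquad\hat\rho\lesssim\rho.\tag{3}$$

**Lemma B.4 (The target tail).** *For $k\ge1$, let $Q$ project onto the top $2k-1$ eigenvectors of $TT^\top$. An estimator based only on $z$ and $T$ estimates $(I-Q)f$ with mean squared error $O((1+s_k/k)\hat\rho)$.*

*Proof.* Write $\lambda_i=\lambda_i(TT^\top)$. In the eigenbasis, keep the coordinates $i\ge2k$ of $z$ with $\lambda_i>i/N$, and set the others to zero. The variance is at most $(1+\alpha)i/N$ for the last kept index $i$. The squared bias is at most $\lambda_i$ for the first discarded index $i\ge2k$. The error is thus $O(\max_{i\ge2k}\min\{\lambda_i,i/N\})$.

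Given $i\ge2k$, put $j=\lceil i/2\rceil\ge k$. The identity is at most $(1+s_j/j)C_j$ plus the projection onto the top $j-1$ eigenvectors of $S$. Weyl's inequality gives

$$\lambda_i\le\lambda_{2j-1}\le(1+s_j/j)\hat\theta_j .$$

Finally, $s_j/j\le s_k/k$ and $i\le2j$. ∎

**Principal component regression.** Let the columns of $U_k$ be the $\nu_k$ eigenvectors of $S$ with $s_i\ge k$. Put

$$\Pi_k:=I-U_kU_k^\top,\qquad \bar w_k:=U_k(U_k^\top SU_k)^{-1}U_k^\top X^\top y .$$

This estimator has bias $-\Pi_kw^*$ and covariance $(C_k-\Pi_k)/k$. Hence

$$\mathbb E\|\bar w_k\|^2\le1+\nu_k/k\le1+2M/k^2.\tag{4}$$

Let $w$ be any estimator with the same bias and covariance at most $C_k/k$. Since $\Pi_k\preceq C_k$, every fixed projection $P$ of rank at most $2k$ satisfies

$$\mathbb E\|PT(w-w^*)\|^2\le3\|PTC_kT^\top P\|.\tag{5}$$

**Lemma B.5 (Dimension-free encodings).** *Let $U\in\mathbb R^{d\times n}$ have orthonormal columns, and let $\Pi=I-UU^\top$. Let $\Omega\in\mathbb R^{d\times p}$ be standard Gaussian.*

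*(a) Let $p\ge n+2$, fix $v$, and put $a=(U^\top\Omega)^+U^\top v$. Then $\mathbb E\|a\|^2=\|U^\top v\|^2/(p-n-1)$. The vector $\Omega a$ has mean $UU^\top v$ and covariance $\mathbb E\|a\|^2\cdot\Pi$.*

*(b) Let $p=\max\{2n,1\}$ and $0\prec\Lambda\preceq I_n$. One can sample a unit vector $a$ such that $\Omega a\sim\mathcal N(0,U\Lambda U^\top+\Pi)$ exactly.*

*Proof.* If $n=0$, take $a=0$ in (a) and $a=1$ in (b). Otherwise put $\Omega_U=U^\top\Omega$, which is independent of $\Pi\Omega$. For fixed $b\ne0$, a standard property of Wishart matrices (Muirhead, 1982, Theorem 3.2.12) is

$$\xi:=\frac{\|b\|^2}{\|\Omega_U^+b\|^2}=\frac{\|b\|^2}{b^\top(\Omega_U\Omega_U^\top)^{-1}b}\sim\chi^2_{p-n+1}.$$

For (a), note that $\Omega a=UU^\top v+\Pi\Omega a$. Given $a$, the last term is $\mathcal N(0,\|a\|^2\Pi)$. Now use $\mathbb E[1/\xi]=1/(p-n-1)$.

For (b), draw $u$ uniformly from the unit sphere of $\mathbb R^n$ and put $b=\Lambda^{1/2}u$. Then $\xi\sim\chi^2_{n+1}$ is independent of $u$. Draw an independent $\beta\sim\mathrm{Beta}(n/2,1/2)$, so that $\beta\xi\sim\chi^2_n$. The vector $\sqrt{\beta\xi}\,\Omega_U^+b$ has squared norm $\beta\|b\|^2\le1$. Add a vector in $\ker\Omega_U$, chosen without using $\Pi\Omega$, to obtain a unit vector $a$. Then $\Omega_Ua=\sqrt{\beta\xi}\,\Lambda^{1/2}u\sim\mathcal N(0,\Lambda)$. Given $(\Omega_U,u,\beta)$, the vector $\Pi\Omega a$ is $\mathcal N(0,\Pi)$. ∎

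**Convention for the lower bounds.** Covariates are centered Gaussian, and $Z$ denotes the pair (seed, model). The seed is independent of the random instance. So $I(W;Z)\le B$ for any collection $W$ of variables used to generate the instance and the data.

## C Small Model Analysis

### C.1 Upper Bounds

*Proof of Theorem 3.2(a).* Put $k=\lceil(M/m)^{2/3}\rceil\ge M^{1/3}$.

**Pretraining.** Let $U$ hold the top $m$ eigenvectors of $S$, and let $\Pi=I-UU^\top$. Take Gaussian matrices $\Omega_1,\Omega_2$ with $m$ and $2m+1$ columns. Store

$$a_1=\Omega_1^\top\bar w_k/m,\qquad a_2=(U^\top\Omega_2)^+U^\top(\bar w_k-\Omega_1a_1).$$

The checkpoint is $w=\Omega_1a_1+\Omega_2a_2$. The first term is an unbiased sketch of $\bar w_k$. The second cancels the sketching error in the strongest source directions.

Given $\bar w_k$, the sketch has covariance $(\|\bar w_k\|^2I+\bar w_k\bar w_k^\top)/m\preceq2\|\bar w_k\|^2I/m$. Lemma B.5(a) and (4) then give

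$$\mathbb E(w-\bar w_k)(w-\bar w_k)^\top\preceq\frac4m\Big(1+\frac{2M}{k^2}\Big)\Pi .\tag{6}$$

Also $\mathbb E\|a_1\|^2+\mathbb E\|a_2\|^2\le3\mathbb E\|\bar w_k\|^2/m\lesssim M$. By Markov's inequality, aborts have probability $O(1/M)$.

**Finetuning.** Take $Q$ and the tail estimate from Lemma B.4. The tail error is $O((1+M/k^2)\hat\rho)=O(k\hat\rho)$.

To estimate $Qf$, we build a confidence ball in the range of $Q$ by the median trick (see Hsu and Sabato, 2016). Let $\ell=\lceil8\log M\rceil$. If $N<\ell$, use the unit ball. Otherwise, compute $Qz$ on each of $\ell$ disjoint groups of $\lfloor N/\ell\rfloor$ target samples.

Put $r^2=16(1+\alpha)k\ell/N$. By Lemma B.1, each group estimate is within $r$ of $Qf$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, with probability at least $1-1/M$. Center a ball of radius $3r$ at an estimate that is within $2r$ of more than half of the estimates, or at zero if none exists.

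In both cases, the ball contains $Qf$ with probability at least $1-1/M$. Its squared diameter is $O(k\log M/N)$. Estimate $Qf$ by projecting $QTw$ onto the ball. When the ball contains $Qf$, the error is at most the diameter, and also at most $\|QT(w-w^*)\|$.

**Risk.** If $\hat\rho\ge1/N$, the squared diameter is $O(k\hat\rho\log M)$, which suffices. Otherwise $\hat\theta_i\le\hat\rho$ for every $i$. Since $C_k\preceq kC_1$, (5) gives $\mathbb E\|QT(\bar w_k-w^*)\|^2\le3k\hat\rho$.

Next, $s_m\le2M/m$ implies $\Pi\preceq(1+2M/(mi))C_i$ for every $i$. Therefore

$$\operatorname{tr}(QT\Pi T^\top)\le\sum_{i<2k}\lambda_i(T\Pi T^\top)\le\sum_{i<2k}\Big(1+\frac{2M}{mi}\Big)\hat\theta_i\lesssim\Big(k+\frac Mm\log M\Big)\hat\rho .$$

Together with (6), this gives

$$\mathbb E\|QT(w-w^*)\|^2\lesssim\Big[k+\frac M{km}+\Big(\frac M{m^2}+\frac{M^2}{k^2m^2}\Big)\log M\Big]\hat\rho\lesssim\Big(k+\frac M{m^2}\Big)\hat\rho\log M,$$

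where the last step uses $k^3\ge(M/m)^2$. Rounding adds $O(M^{-2})$ by (2). Now apply (3). ∎

### C.2 Lower Bounds

*Proof of Theorem 3.3(a).* Take $d=8B$, $G=I/d$ and $N=0$. Draw $w^*$ uniformly from $\{\pm d^{-1/2}\}^d$. Its coordinates are independent, so $\sum_iI(w_i^*;Z)\le B$. Fix $i$ with $I(w_i^*;Z)\le1/8$, and let $H$ project onto coordinate $i$.

By Pinsker's inequality, $\hat w_i$ misses the sign of $w_i^*$ with probability at least $1/4$. The average risk is thus at least $1/(4d)$. Lemma B.1 gives $R^*\le4d/M$. Some instance therefore has ratio at least $M/(20d^2)$. ∎

The next lemma is the entropy form of the geometric Brascamp–Lieb inequality (see Carlen and Cordero-Erausquin, 2009). We recall its proof.

**Lemma C.1.** *Let $W$ be a standard Gaussian vector. Let $P_1,\dots,P_n$ be orthogonal projections with $\sum_iP_i\preceq2I$. Then $\sum_iI(P_iW;Z)\le2I(W;Z)$ for every random variable $Z$.*

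*Proof.* Condition on $Z$ and run the Ornstein–Uhlenbeck flow from the conditional law of $W$. Let $h_t$ be the density at time $t$ relative to the standard Gaussian. By de Bruijn's identity, the initial KL divergence from the Gaussian is $\int_0^\infty\mathbb E\|\nabla\log h_t\|^2dt$. The flow commutes with taking marginals. The relative score of the $P_i$-marginal is the conditional expectation of $P_i\nabla\log h_t$. By Jensen's inequality, the divergence of that marginal is at most $\int_0^\infty\mathbb E\|P_i\nabla\log h_t\|^2dt$. Sum over $i$ and average over $Z$. ∎

*Proof of Theorem 3.3(b).* For $d=1$, $G=0$, $H=1$ and $N=0$, we have $R^*=1$. Every scheme then has worst-case ratio at least $1/2$. We may therefore assume $B\le M/6400$.

**The instance.** Put $n=200B$, $d=\lceil(3Mn^2)^{1/3}\rceil$ and $\eta^2=n/d$. Then $4n\le d\le M$. Let $e_1,\dots,e_n,\xi$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $P$ project onto the span of the $e_j$, and put $P^\perp=I-P$. For an index $i$ chosen below and a uniform sign $b$, set $N=0$ and

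$$G=\frac P{2n}+\frac{P^\perp}{2d},\qquad w^*=\frac{P^\perp\xi}{\sqrt{2d}},\qquad h_b=e_i+b\eta\xi,\qquad H=\frac{h_bh_b^\top}{3d}.$$

Call a draw *admissible* if $d/2\le\|P^\perp\xi\|^2\le2d$ and $\|h_b\|^2\le3d$. Since $d\ge800$, Chebyshev's inequality shows that this has probability at least $0.95$. An admissible draw satisfies Assumption 2, and Lemma B.1 gives

$$R^*\le4\operatorname{tr}(HG^{-1})/M\le14n/M.$$

Moreover, $\langle h_b,w^*\rangle=b\eta\|P^\perp\xi\|^2/\sqrt{2d}$. On an admissible draw, the loss is therefore at least $\eta^2/24$ whenever $b\langle h_b,\hat w\rangle\le0$.

**What pretraining knows about $\xi$.** Put $s=5M/d$ and $Y'=\xi/\sqrt{2d}+g/\sqrt s$, where $g$ is an independent standard Gaussian vector. With probability at least $1-e^{-M/2}$, we have $\|XP^\perp\|^2\le9M/(2d)\le s$. On that event the labels can be generated as

$$y=XP^\perp Y'+\mathcal N\big(0,\ I-XP^\perp X^\top/s\big).$$

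Off that event, replace the labels by zero. This changes probabilities by at most $e^{-M/2}$. Now $Z$ depends on $\xi$ only through $Y'$.

Rescale $Y'$ to a standard Gaussian vector $Y$. Then $\xi=\varrho Y+\sqrt{1-\varrho^2}\,g'$, where $\varrho^2\le s/(2d)$ and $g'$ is independent of $(e_1,\dots,e_n,Y,Z)$. The number $\tau:=\eta\varrho$ satisfies $\tau^2\le5Mn/(2d^3)\le1/n$.

**The sign is hidden.** Fix $b$. The vectors $e_j+b\tau Y$ are linear images of the standard Gaussian vector $W=(e_1,\dots,e_n,Y)$. Their normalized coefficient vectors have Gram matrix $(I+\tau^2\mathbf 1\mathbf 1^\top)/(1+\tau^2)\preceq2I$. Lemma C.1 gives $\sum_jI(e_j+b\tau Y;Z)\le2B$.

Sum over the two signs and use data processing. We can then fix $i$ such that $I(h_b;Z)\le4B/n=1/50$ for both $b$. By Pinsker's inequality, each law of $(h_b,Z)$ is within total variation $0.1$ of the product of its marginals. That product does not depend on $b$. Since $\hat w$ is a function of $(h_b,Z)$, we get $\mathbb P(b\langle h_b,\hat w\rangle\le0)\ge0.4$.

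With probability at least $0.3$, the draw is thus admissible and the loss under the true labels is at least $\eta^2/24$. Some admissible instance has risk $\gtrsim\eta^2$. Its ratio is $\gtrsim\eta^2M/n=M/d\eqsim(M/B)^{2/3}$. ∎

## D Large Model Analysis

### D.1 Upper Bounds

**Pretraining.** Let $K$ be the least member of $\{1,2,4,\dots\}$ with $s_K<K$. For each level $k=1,2,4,\dots,K$, store $\nu_k$ and the following vectors.

- One *checkpoint* $w_k$, obtained from Lemma B.5(a) with $U=U_k$, $v=\bar w_k$ and $p=2\nu_k+k+1$.
- Independent *probes* $u_{k,1},\dots,u_{k,16k}\sim\mathcal N(0,C_k)$, obtained from Lemma B.5(b) with $U=U_k$ and $\Lambda=U_k^\top C_kU_k$.

By (4), the coefficient vector of $w_k$ satisfies

$$\mathbb E\|a\|^2\le\frac{1+\nu_k/k}{\nu_k+k}=\frac1k .$$

Hence $w_k$ has bias $-\Pi_kw^*$ and covariance at most $C_k/k$, so (5) applies to it. An abort caused by a large coefficient vector has probability at most $2/M^2$. Given $X$, the probes are independent of the checkpoints and of $z$.

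**Lemma D.1 (Model size).** *For regular $X$, we have $K^2\lesssim B_{\rm eff}$, and the model has $O(B_{\rm eff})$ parameters.*

*Proof.* Let $q$ attain $B_{\rm eff}$. If $K>4q$, then $s_{K/2}\ge K/2$ gives $\sum_{i>q}s_i\ge K^2/8$. In all cases, $K^2\lesssim q^2+\sum_{i>q}s_i\lesssim B_{\rm eff}$.

The number of parameters is $O(K+\sum_kk\nu_k)$, where the sum is over levels. Summing a geometric series for each eigenvalue gives

$$\sum_kk\nu_k\le2\sum_i\min\{s_i,K\}\le2qK+2\sum_{i>q}s_i\lesssim B_{\rm eff}.\qquad∎$$

**Finetuning.** Let $Q_{2K}$ project onto the top $2K-1$ eigenvectors of $TT^\top$. Estimate $(I-Q_{2K})f$ by Lemma B.4. For $k=K,K/2,\dots,1$, given a projection $Q_{2k}$ of rank $2k-1$, proceed as follows.

1. Let $\tilde\Sigma_k$ be the empirical second moment of the $16k$ vectors $Q_{2k}Tu_{k,j}$, computed from the rounded probes.
2. Within the range of $Q_{2k}$, let $Q_k$ project onto the top $k-1$ eigenvectors of $\tilde\Sigma_k$. Put $P_k=Q_{2k}-Q_k$, which has rank $k$.
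3. Put $t_k=\lambda_k(\tilde\Sigma_k)=\|P_k\tilde\Sigma_kP_k\|$. Estimate $P_kf$ by $P_kTw_k$ if $t_k\le k/N$, and by $P_kz$ otherwise.

The projections $P_k$ are mutually orthogonal and sum to $Q_{2K}$. Let $\hat f$ be the sum of all the estimates.

**Lemma D.2 (Error of one level).** *The estimate of $P_kf$ has mean squared error $O(\hat\rho+M^{-2})$.*

*Proof.* Condition on the probes of the higher levels, which determine $Q_{2k}$. Before rounding, the vectors in step 1 are independent $\mathcal N(0,\Sigma_k)$, where

$$\Sigma_k=Q_{2k}TC_kT^\top Q_{2k},\qquad\lambda_k(\Sigma_k)\le\hat\theta_k .$$

As $\Sigma_k$ has rank below $2k$, these vectors are a linear image of the columns of a $2k\times16k$ standard Gaussian matrix. Its extreme singular values satisfy, for $t\ge1$,

$$\mathbb P\big(\sigma_{\max}\ge\sqrt{2k}+\sqrt{16k}+t\big)\le e^{-t^2/2},\qquad \mathbb P\Big(\sigma_{\min}^{-1}\ge\frac{e\sqrt{16k}}{14k+1}\,t\Big)\le t^{-(14k+1)}$$

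(Davidson and Szarek, 2001, Theorem II.13; Halko et al., 2011, Proposition 10.4). Hence $\chi:=\max\{\sigma_{\max}^2/(16k),\,16k/\sigma_{\min}^2\}\ge1$ has $\mathbb E\chi^4\lesssim1$. The unrounded empirical second moment lies between $\Sigma_k/\chi$ and $\chi\Sigma_k$.

Let $\Delta^2$ be the average squared rounding error of the vectors $Tu_{k,j}$. By (2), $\mathbb E\Delta^4\lesssim M^{-4}$. Then

$$\Sigma_k\preceq2\chi(\tilde\Sigma_k+\Delta^2I),\qquad\tilde\Sigma_k\preceq2\chi\Sigma_k+2\Delta^2I .$$

It follows that

$$\|P_kTC_kT^\top P_k\|\le2\chi(t_k+\Delta^2),\qquad t_k\le2\chi\hat\theta_k+2\Delta^2 .$$

Now condition on all the randomness of the probes. If $t_k\le k/N$, then (5) and (2) bound the error by $O(\chi(t_k+\Delta^2)+M^{-2})$. Otherwise Lemma B.1 bounds it by $(1+\alpha)k/N$. In both cases it is at most a constant times

$$\chi\big(\min\{t_k,k/N\}+\Delta^2\big)+M^{-2}\lesssim\chi^2(\hat\rho+\Delta^2)+M^{-2}.$$

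Take expectations and apply Cauchy–Schwarz. ∎

*Proof of Theorem 3.2(b).* By Lemma D.1, the model fits the budget for regular $X$ and has $O(\log M)$ levels. Since $s_K<K$, the tail error is $O(\hat\rho)$. Sum Lemma D.2 over the levels and apply (3). ∎

*Proof of Theorem 3.2(c).* Let $X'$ and $y'$ be the target design and labels. Run the same finetuning with $T=X'/\sqrt N$ and $z=y'/\sqrt N$, padded with zero rows if needed. Given $T$, the vector $z$ has mean $Tw^*$ and covariance at most $I/N$. So Lemmas B.4 and D.2 hold given $T$. Their rounding terms are multiplied by $\|T\|_F^2$, whose mean is at most one.

Let $\zeta=\|T(H+I/N)^{-1/2}\|^2$. A Gaussian matrix with $N$ independent rows of covariance $\Sigma$ has expected squared norm $O(N\|\Sigma\|+\operatorname{tr}\Sigma)$. Here $\Sigma=H(H+I/N)^{-1}$ has norm at most one and trace at most $N$, so $\mathbb E\zeta\lesssim1$. From $T^\top T\preceq\zeta(H+I/N)$, $C_k\preceq I$ and the first part of (3), we get $\hat\rho\lesssim(1+\zeta)(\rho+1/N)$.

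Finally, Lemma B.3 on the target domain gives $H\preceq C(T^\top T+I/N)$ with probability $1-O(1/N)$. Since $\|\hat w-w^*\|\le2$,

$$\mathbb E\|\hat w-w^*\|_H^2\lesssim\mathbb E\|T(\hat w-w^*)\|^2+1/N .$$

Combining these bounds proves the claim. ∎

### D.2 Lower Bounds

The next theorem applies to any source spectrum. Fix positive integers $r,L,g$. For $l=1,\dots,L$, put

$$D=r2^L,\qquad A=gD^2,\qquad n_l=r2^{l-1},\qquad g_l=\frac A{4n_l^2},\qquad q_l=\frac A{2n_l}.$$

All of these are integers.

**Theorem D.3 (Nested subspaces).** *Let $\mu_1\ge\dots\ge\mu_q>0$ have sum at most one, where $q\ge q_1$. Put $\Gamma=\sum_{l=1}^Ln_l/\mu_{q_l}$. Suppose that $D^2\le N\le M$ and $B\le c_0A/L$, for a small absolute constant $c_0$. Then for every $B$-bit scheme in dimension $3q$, some Gaussian instance with these nonzero source eigenvalues satisfies*

$$\mathbb E\|\hat w-w^*\|_H^2\gtrsim\min\{2^L,M/\Gamma\}\cdot(R^*+1/M+1/N).$$

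*Proof.* **Step 1: the source.** Work in the first $2q_1$ coordinates. For each $l$, let $\mathcal E_l$ consist of $g_l$ independent standard Gaussian matrices with $n_l$ columns each. The collections $\mathcal E_l,\dots,\mathcal E_L$ have at most $q_l$ columns in total.

Orthonormalize all columns in the order $\mathcal E_L,\dots,\mathcal E_1$. Make the resulting vectors eigenvectors of $G$, with eigenvalues $\mu_1,\mu_2,\dots$. Assign the unused eigenvalues to coordinates outside the first $2q_1$. Let $W$ be the span of all the columns.

We will choose $w^*\in\ker G$, so the source labels are pure noise. The joint law of $Z$ and the $\mathcal E_l$ is therefore already determined. Put $B_l=I(\mathcal E_l;Z\mid\mathcal E_{>l})$. The chain rule gives $\sum_lB_l\le B$.

The matrices in $\mathcal E_l$ are independent. So there is a fixed position in $\mathcal E_l$ whose matrix $Y_l$ satisfies $I(Y_l;Z\mid\mathcal E_{>l})\le B_l/g_l$. Since $Y_l$ is independent of $\mathcal E_{>l}$,

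$$I(Y_l;Z\mid Y_{>l})\le I(Y_l;Z,\mathcal E_{>l})\le B_l/g_l.\tag{7}$$

**Step 2: the target.** Let $Y_0$ be an independent $2q_1\times r$ standard Gaussian matrix. Let $V_l$ be the column span of $Y_0,\dots,Y_l$. Almost surely $\dim V_l=r2^l$. Draw $v$ uniformly from the unit sphere of $V_0$, and set

$$\epsilon=\frac D{100N},\qquad H=\epsilon P_{V_L},\qquad w^*=v-P_Wv .$$

Assumption 2 holds and $Gw^*=0$. The pair $(Y_0,v)$ is independent of $(\mathcal E_1,\dots,\mathcal E_L,Z)$. Since $v$ is uniform on the sphere of $\mathbb R^{2q_1}$ and $\dim W\le q_1$,

$$\mathbb E\langle w^*,v\rangle=1-\mathbb E\|P_Wv\|^2\ge1/2.\tag{8}$$

**Step 3: joint training.** Let $U$ be the column span of $Y_1,\dots,Y_L$. Orthonormalize these columns in the order $Y_L,\dots,Y_1$. The $n_l$ vectors obtained from $Y_l$ lie in the span of the top $q_l$ eigenvectors of $G$. Thus $U\subseteq\operatorname{range}G$ and $\operatorname{tr}(P_UG^+)\le\Gamma$.

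Use Lemma B.1 to estimate the component of the parameter in $U$ from the source data. Estimate its component in the $r$-dimensional space $V_L\cap U^\perp$ from the target data. Both estimates are unbiased for every parameter in the unit ball, which gives $R^*\le4\epsilon\Gamma/M+4r/N$. As $r/N=100\epsilon2^{-L}$ and $N\le M$,

$$R^*+1/M+1/N\lesssim\epsilon\,(\Gamma/M+2^{-L}).\tag{9}$$

**Step 4: removing the target labels.** Let $\hat u$ be the projection of $P_{V_L}\hat w$ onto the unit ball. Let $\mathbb E_0$ average over target data with covariance $H$ and pure-noise labels, holding $(Z,V_L)$ fixed. With $t=D/10$, define

$$\phi(u)=t^{-1}\log\mathbb E_0\exp(t\langle\hat u,u\rangle).$$

This function is $1$-Lipschitz and is determined by $(Z,V_L)$. For a subspace $V$, let $\Phi(V)$ be the average of $\phi$ over the unit sphere of $V$.

Given the instance, the target data have KL divergence at most $N\epsilon/2=D/200$ from the pure-noise law. The Donsker–Varadhan inequality gives

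$$\mathbb E\langle\hat u,v\rangle\le\mathbb E\phi(v)+\frac D{200t}=\mathbb E\Phi(V_0)+\frac1{20}.$$

A uniform unit vector $u\in V_L$ satisfies $\mathbb Ee^{t\langle a,u\rangle}\le e^{t^2/(2D)}$ whenever $\|a\|\le1$. Jensen's inequality then gives $\Phi(V_L)\le t/(2D)=1/20$.

**Step 5: passing from $V_0$ to $V_L$.** Fix $l\ge1$ and let $\mathcal F_l=(V_l,Y_{>l})$, which determines $V_L$. Given $\mathcal F_l$, the space $V_{l-1}$ is uniform among the $n_l$-dimensional subspaces of the $2n_l$-dimensional space $V_l$.

Fix $(Z,\mathcal F_l)$, and let $V'$ be a fresh uniform subspace of this kind. Then $\Phi(V')$ has mean $\Phi(V_l)$. Write $V'=OV''$, where $V''$ is fixed and $O$ is Haar distributed on $SO(2n_l)$. For $u$ uniform on the unit sphere of $V''$,

$$|\Phi(OV'')-\Phi(O'V'')|\le\mathbb E_u\|(O-O')u\|\le\|O-O'\|_F/\sqrt{n_l}.$$

An $\ell$-Lipschitz function on $SO(n)$ is sub-Gaussian about its mean, with variance proxy $O(\ell^2/n)$ (Meckes, 2019, Theorem 5.17; for $n=2$ this follows from boundedness). So $\Phi(V')-\Phi(V_l)$ is centered and sub-Gaussian with variance proxy $O(n_l^{-2})$.

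The KL divergence between the laws of $(V_{l-1},Z,\mathcal F_l)$ and $(V',Z,\mathcal F_l)$ is $I(V_{l-1};Z\mid\mathcal F_l)$. Applying Donsker–Varadhan as in Xu and Raginsky (2017) gives

$$\mathbb E\Phi(V_{l-1})-\mathbb E\Phi(V_l)\le\frac C{n_l}\sqrt{I(V_{l-1};Z\mid\mathcal F_l)} .$$

By data processing, the chain rule, the independence of $Y_0$, and (7),

$$I(V_{l-1};Z\mid\mathcal F_l)\le I(Y_0,\dots,Y_l;Z\mid Y_{>l})\le\sum_{j=1}^lB_j/g_j .$$

Sum over $l$, using $\sum_{l\ge j}1/n_l\le2/n_j$ and $g_jn_j^2=A/4$. For small enough $c_0$,

$$\mathbb E\Phi(V_0)-\mathbb E\Phi(V_L)\le\sum_{j=1}^L\frac{2C}{n_j}\sqrt{\frac{B_j}{g_j}}=4C\sum_{j=1}^L\sqrt{\frac{B_j}A}\le4C\sqrt{\frac{LB}A}\le\frac1{10}.$$

**Step 6: conclusion.** Steps 4 and 5 give $\mathbb E\langle\hat u,v\rangle\le1/5$. The vector $P_{V_L}w^*$ lies in the unit ball, and $v\in V_L$. Therefore

$$\|P_{V_L}(\hat w-w^*)\|\ge\|\hat u-P_{V_L}w^*\|\ge\langle w^*,v\rangle-\langle\hat u,v\rangle .$$

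By (8), the right side has mean at least $3/10$. The risk averaged over instances is thus at least $0.09\epsilon$. Since (9) holds for almost every instance, the theorem follows. ∎

## E Proof of Theorems in Main Text

Theorem 3.2 and parts (a) and (b) of Theorem 3.3 were proved above. Two of the remaining proofs use Theorem D.3 with $q=q_1$ and

$$\mu_i=\frac1{Lq_l}\quad\text{for }q_{l+1}<i\le q_l,\qquad q_{L+1}:=0.\tag{10}$$

These eigenvalues sum to at most one, and they give $\Gamma=L^2A/2$.

### E.1 Proof of Theorem 3.3(c)

Take $r=1$ and $L=\lfloor\log_2(M/B)\rfloor$. Then $D^2\le(M/B)^2\le\min\{B,N\}$. Let $g$ be the least integer with $gD^2\ge LB/c_0$, so that $A\lesssim LB$. With the spectrum (10), Theorem D.3 gives a ratio of at least

$$c\min\{2^L,M/(L^2A)\}\gtrsim M/(BL^3).\qquad∎$$

### E.2 Proof of Theorem 3.1

The price is nonincreasing in $B$. On the plateau, apply Theorem 3.3(c) at $B=\lceil M^{2/3}\rceil$. If this value exceeds $M/2$, then $M$ is bounded and part (b) suffices. Theorem 3.3 gives the lower bound directly in the other regimes.

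For the upper bound, let $C$ be a large constant. If $B<3C\log M$, output zero. The ratio is then at most $M\lesssim(M/B^2)\log^2M\le\Psi\log^2M$. Now assume $B\ge3C\log M$.

If $B\le M^{2/3}$, use Theorem 3.2(a) with $m=\lfloor\min\{\sqrt M,B/(C\log M)\}\rfloor$. By Lemma B.2, the ratio is at most a constant times

$$\max\{M/B^2,(M/B)^{2/3},M^{1/3}\}\log^3M=\Psi\log^3M.$$

If $B>M^{2/3}$, use Theorem 3.2(b) on $M'=\min\{M,\lfloor B/(C\log M)\rfloor\}$ source samples. By Lemma B.2, the risk is $O((M/M')(R^*\log M+1/M))$. The ratio is therefore $O(\Psi\log^2M)$. ∎

### E.3 Proof of Theorem 4.1

(a) Put $k=\lceil M^{1/3}\rceil$, $\gamma=1/(5\alpha k)$ and $M_{\rm eff}=M/\log M$. Let $w_M$ be the last iterate. Corollary 3.3 of Wu et al. (2022), with its optimal index set, implies that every positive semidefinite $H'$ of trace at most one satisfies

$$\mathbb E\|w_M-w^*\|_{H'}^2\lesssim\Big\|\prod_t(I-\gamma_tG)w^*\Big\|_{H'}^2+\operatorname{tr}\big(H'(\gamma^{-1}I+M_{\rm eff}G)^{-1}\big).$$

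Here the expectation is over all source data. We have

$$\prod_t(I-\gamma_tG)^2\preceq Ck\log M\,(I+MG)^{-1},\qquad(\gamma^{-1}I+M_{\rm eff}G)^{-1}\preceq C\log M\,(I+MG)^{-1}.$$

Take $H'=TQT$, where $Q$ has rank $2k-1$ as in Lemma B.4. This gives $\mathbb E\|QT(w_M-w^*)\|^2\lesssim k\theta_1\log M$.

Finetune as in Appendix C.1. If $\rho<1/N$, then $\theta_1\le\rho$. Otherwise the confidence ball has squared diameter $O(k\rho\log M)$. The tail error is $O(k\rho)$. The risk is thus $O(k\rho\log M+1/M)$.

(b) Take $g=1$, $r=\lceil Cb\log M\rceil$ and $L=\lfloor\frac13\log_2(M/r^2)\rfloor$. If $L<1$, the claimed ratio is a small constant, and the one-dimensional instance in Appendix C.2 applies. Otherwise use the spectrum (10).

The dimension is $d=3A/(2r)$, so $bd\le c_0A/L$ when $C$ is large. Also $A=D^2\le M/2^L$. Theorem D.3 with $N=D^2$ gives a ratio of at least

$$c\,2^L/L^2\gtrsim M^{1/3}/(b^{2/3}\log^3M).\qquad∎$$

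### E.4 Proof of Example 4.2

**Sufficiency.** Evaluating $B_{\rm eff}$ at the index $\lceil M^{1/(a+1)}\rceil$ gives $B_{\rm eff}\lesssim M^{2/(a+1)}$. Apply Theorem 3.2(b).

**Source task.** Store only the checkpoint $w_K$ of Appendix D.1. Since $\nu_K<K$, it has $O(K)$ parameters, and $K\lesssim M^{1/(a+1)}$ by Lemma D.1. Use $\hat f=Q_{2K}Tw_K$.

For $H=G$, (3) gives $\|TC_KT^\top\|\lesssim K/M$. By (5), the error on the range of $Q_{2K}$ is $O(K/M)$. By the proof of Lemma B.4, the remaining error is at most $\lambda_{2K}(H)\le2\hat\theta_K\lesssim K/M$. Conversely, Lemma B.2 gives $R^*\gtrsim\max_k\min\{\mu_k,k/M\}\eqsim M^{-a/(a+1)}$.

**Necessity.** In Theorem D.3 take $g=1$, $2^L=\kappa$ and $r=\lfloor(M/\kappa^{2a+1})^{1/(a+1)}\rfloor$. Then $A=r^2\kappa^2\eqsim(M/\kappa^a)^{2/(a+1)}$, and $q_1\le A\le M\le q$. Moreover,

$$\Gamma\lesssim\sum_ln_l(A/n_l)^a\lesssim A^ar^{1-a}=r^{a+1}\kappa^{2a}\le M/\kappa .$$

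With $N=A$, the ratio is at least $c\kappa$ whenever $B\le c_0A/L$. ∎
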